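# A Short Proof of the Orthogonal Least Squares Theorem for Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Least Squares regresses machine-learned outcome residuals on machine-learned treatment residuals. We give a short proof of the first main theorem of Chernozhukov, Goldman, Semenova and Taddy (2018), which concerns the rate, linearization and asymptotic normality of this estimator in a dynamic panel. The proof rests on one identity and on first and second moments. It needs no concentration assumption on the first stage and no coupling.

The theorem is false as printed, and counterexamples show what has to be repaired. Under the cross-fitting property that the original proof takes for granted, we obtain the printed rates on the whole range $d=o(N/\log N)$. The linearization needs an extra remainder, and normality can fail when $d\gg\sqrt N$ even if the first stage is known.

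## 1 Introduction

A firm that wants a price elasticity for each of its product types must estimate many treatment effects while adjusting for many demand signals. A common method is to predict prices and sales from the signals and then regress one set of prediction errors on the other. Its appeal rests on the claim that this regression behaves as if the two prediction functions were known.

The method goes back to Robinson (1988). Chernozhukov et al. (2018) justified it for generic learners, independent data and a fixed number of treatments, and Chernozhukov, Newey and Singh (2023) gave a simple treatment of scalar targets. Theorem 3.1 of Chernozhukov, Goldman, Semenova and Taddy (2018), henceforth CGST, extends it to sequentially exogenous panels with a growing number $d$ of treatments. That theorem is our subject. We do not treat their Lasso results.

CGST prove the rate by comparison with an oracle estimator, and the linearization by a second expansion. Both steps use a first-stage lemma that relies on a concentration assumption and on conditional variance bounds. The journal version, Semenova et al. (2023), leaves gaps between folds and uses Strassen's coupling. Its supplement reaches least squares after appendices on couplings, concentration and matrix tail bounds. Yu et al. (2026) also use coupling for a related time series estimator.

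Our proof is shorter for three reasons. First, the rate and the linearization follow from the same identity, with no oracle estimator in between. Second, every term is either a martingale, whose second moment is explicit, or a product of two first-stage errors, whose first moment suffices. Third, the squared first-stage error enters the Gram matrix with a positive sign, so it can be discarded when proving invertibility.

The argument is in Appendix B. For the rate and linearization it cites nothing, except in one corner: $\beta_0$ nearly zero and $d\gg\sqrt N$ or a poor first stage. The original proof does not reach that corner, and a short matrix lemma covers it.

The tools are not new. The use of Markov and Cauchy–Schwarz bounds for nuisance errors follows the two papers on independent data cited above. The linearization is that of series regression, as in Belloni et al. (2015). The matrix lemma uses the method of Ahlswede and Winter (2002); see Tropp (2011) for adapted sequences. The bias in our first example is of the kind studied by Nickell (1981) and Mikusheva and Sølvsten (2023).

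Section 2 gives the counterexamples and the model. Section 3 states the theorem and lists its differences from the printed one. Section 4 verifies the first-stage conditions. Notation and proofs are in the appendices.

## 2 Motivating Examples and the Setting

### 2.1 Motivating Examples

In each example $Y_{it}=D_{it}'\beta_0+U_{it}$, the true prediction functions are zero, and items are independent. There are $N$ observations, and $\widehat\beta$ is the residual-on-residual estimator. A *sign* is a uniform draw from $\{-1,1\}$. The claims are checked in Appendix D.

**Example 1 (Leakage Through a Lagged Control).** Take $d=1$ and two periods, each forming a fold. Let $D_{it},U_{it}$ be independent signs, with control $Z_{it}=D_{i,t-1}$. The learner for period 1 is trained on period 2, where it sees $D_{i1}$. Let it return the item-specific outcome prediction $-N^{-1/3}D_{i1}$, and let all other predictions be exact.

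Every first-stage error is uniformly $o(N^{-1/4})$, yet $\sqrt N(\widehat\beta-\beta_0)\to_P\infty$. So splitting by time does not by itself validate cross-fitting.

**Example 2 (Heterogeneous Effects with Volatility Feedback).** Take two periods and let $d=o(N/\log N)$ be a power of two. Let $Z_{it}=X_i$ be a uniformly drawn row of a $d\times d$ Hadamard matrix, which has entries $\pm1$, orthogonal rows and a first column of ones. With independent signs $\zeta_{it},U_{it}$, put
$$D_{it}=P_{it}X_i,\qquad P_{it}=\zeta_{it}\sqrt{2+\zeta_{i,t-1}U_{i,t-1}}.$$
This is an instance of Example 1 of CGST. Even with a known first stage,
$$\sqrt N(\widehat\beta_1-\beta_{0,1})\le-\frac{d}{36\sqrt N}+O_P(1).\tag{2.1}$$

**Example 3 (Non-Gaussian Oracles).** Let the first stage be known.

(i) Observe one item. Let $D_t$ be signs, and let $U_t$ be independent signs multiplied by a single uniform draw from $\{1,2\}$. The limit law is a scale mixture of normals, so a single series needs an ergodicity condition.

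(ii) In Example 2 take $P_{it}=\zeta_{it}$, let $d\to\infty$, and fix a row $x$. When $X_i=x$, let $U_{it}$ equal $\pm\sqrt{N/d}$ with probability $d/(2N)$ each, and zero otherwise. The $U_{it}^2$ are uniformly integrable, but $x'(\widehat\beta-\beta_0)=0$ with probability at least $e^{-1}+o(1)$. So an unconditional Lindeberg condition does not secure normality when $d$ grows.

### 2.2 The Econometric Model

There are $M$ independent groups of $C$ items, observed for $T$ periods. The size $C$ is fixed and $N=MT\to\infty$. With $\Phi_{it}$ denoting the history of item $i$'s group before $t$,
$$
\begin{aligned}
Y_{it}&=D_{it}'\beta_0+g_{i0}(Z_{it})+U_{it}, &\mathbb E[U_{it}\mid D_{it},Z_{it},\Phi_{it}]&=0,\\
D_{it}&=d_{i0}(Z_{it})+V_{it}, &\mathbb E[V_{it}\mid Z_{it},\Phi_{it}]&=0 .
\end{aligned}\tag{2.2}
$$
Here $\beta_0\in\mathbb R^d$, and $V_{it}$ is the residual that CGST call $\tilde D_{it}$. The outcome prediction function is $l_{i0}=d_{i0}'\beta_0+g_{i0}$.

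As in Appendix A of CGST, write $\mathbb E_NX=N^{-1}\sum_{i,t}X_{it}$. Let $S_{mt}=\sum_{i\in\text{group }m}V_{it}U_{it}$, and set
$$Q=\mathbb E[\mathbb E_NVV'],\qquad \Omega=Q^{-1}\Big(\frac1N\sum_{m,t}\mathbb ES_{mt}S_{mt}'\Big)Q^{-1}.$$
For stationary, identically distributed groups these are the matrices of CGST.

### 2.3 Cross-Fitted Residuals

The observations are divided into a fixed number $K$ of folds. Each fold has its own fit $(\widehat d_i,\widehat l_i)_i$, trained outside the fold. Using the fit of the fold that contains $(i,t)$, define
$$\widehat V_{it}=D_{it}-\widehat d_i(Z_{it}),\qquad \Delta_{it}=\widehat V_{it}-V_{it},\qquad L_{it}=l_{i0}(Z_{it})-\widehat l_i(Z_{it}).$$
With $R_{it}=L_{it}-\Delta_{it}'\beta_0$, the model becomes
$$Y_{it}-\widehat l_i(Z_{it})=\widehat V_{it}'\beta_0+U_{it}+R_{it}.\tag{2.3}$$

A *cell* consists of the observations that share a fold and a position within their group. There are $KC$ cells, and we order each by time and then by group. Let $\mathcal F_{it}$ be generated by the fold's fit, the earlier observations in the cell, and $Z_{it}$. Both $\Delta_{it}$ and $R_{it}$ are $\mathcal F_{it}$-measurable.

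## 3 Theoretical Results

For an array of scalars, vectors or matrices, put $\|X\|_{P,2}=(\mathbb E\,\mathbb E_N\|X\|_F^2)^{1/2}$.

### 3.1 High-Level Assumptions

The numbering follows CGST, except that Assumption 3.2 takes the place of their concentration assumption.

**Assumption 3.1 (First-Stage Rates).** *For a constant $B$ and bounded sequences $\mathbf m_N,\mathbf l_N$,*
$$\|\Delta_{it}\|_\infty\le B,\qquad \max_{j\le d}\|\Delta_j\|_{P,2}\lesssim\mathbf m_N,\qquad \|L\|_{P,2}\lesssim\mathbf l_N.$$
*We say that the bias is small if also $\mathbf m_N\vee\mathbf l_N=o(N^{-1/4})$.*

**Assumption 3.2 (Valid Cross-Fitting).** *$\mathbb E[V_{it}\mid\mathcal F_{it}]=0$ and $\mathbb E[U_{it}\mid\mathcal F_{it},V_{it}]=0$.*

CGST treat this property as a consequence of sample splitting and use it in their proof; see their equation (E.2). Example 1 shows that it has to be assumed.

**Assumption 3.3 (Matrix LLN).** *$\|\mathbb E_NVV'-Q\|\lesssim_P\sqrt{d\log N/N}$.*

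**Assumption 3.4 (Identification).** *$\lambda_{\min}(Q)\ge C_{\min}>0$.*

**Assumption 3.5 (Tails).** *(1) $\|V_{it}\|_\infty\le B$. (2) $\mathbb E[U_{it}^2\mathbf 1\{U_{it}^2>\tau\}]\le\eta(\tau)$ for a fixed finite function with $\eta(\tau)\to0$ as $\tau\to\infty$.*

CGST bound the operator norm of a group's $C\times d$ residual matrix by a constant $D$. Taken literally, this forces $d$ to be bounded, because $dC_{\min}\le\operatorname{tr}Q\le CD^2$. Our entrywise bound is weaker and allows the growth they intend.

**Assumption 3.6 (Dimension).** *$d=o(N/\log N)$, $\sqrt N\,d\,\mathbf m_N^2\|\beta_0\|\to0$, and $\|\beta_0\|\lesssim\sqrt N$.*

The last bound is not written in CGST. It holds whenever the coefficients are bounded.

### 3.2 Low Dimensional Treatments

**Definition 3.1 (Orthogonal Least Squares).** *With $\widehat Q=\mathbb E_N\widehat V\widehat V'$, let $\widehat\beta=\widehat Q^{-1}\mathbb E_N\widehat V(Y-\widehat l(Z))$.*

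Put $\mu=\sqrt d\,\mathbf m_N$ and $r=\mathbf l_N+\mu\|\beta_0\|$, so that $\|\Delta\|_{P,2}\lesssim\mu$ and $\|R\|_{P,2}\lesssim r$. The remainder printed by CGST factors as
$$\rho_N=\sqrt{Nd}\,\mathbf m_N\mathbf l_N+\sqrt N d\,\mathbf m_N^2\|\beta_0\|+\sqrt d\,\mathbf l_N+d\,\mathbf m_N\|\beta_0\|=(\sqrt d+\sqrt N\mu)\,r.$$
Define also
$$\varepsilon_N=d\sqrt{\log N/N}+\sqrt d\,\mu^2+\|\Delta U\|_{P,2}.$$

**Theorem 3.1 (Orthogonal Least Squares).** *Suppose that Assumptions 3.1–3.6 hold.*

*(a) We have*
$$\|\widehat\beta-\beta_0\|\lesssim_P\sqrt{d/N}+d\,\mathbf m_N^2\|\beta_0\|+\sqrt d\,\mathbf m_N\mathbf l_N+d\,\mathbf m_N\|\beta_0\|/\sqrt N .$$
*If the bias is small, then $\|\widehat\beta-\beta_0\|\lesssim_P\sqrt{d/N}$.*

*(b) We have*
$$\sup_{\|\alpha\|=1}\big|\sqrt N\alpha'(\widehat\beta-\beta_0)-\sqrt N\alpha'Q^{-1}\mathbb E_NVU\big|\lesssim_P\rho_N+\varepsilon_N .$$

*(c) Let the bias be small. Let $\alpha=\alpha_N$ be nonrandom unit vectors with $\sigma^2=\alpha'\Omega\alpha$ bounded away from zero, and put $\xi_{mt}=\alpha'Q^{-1}S_{mt}$. Suppose that $d=o(M)$, or else that*
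$$N^{-1}\textstyle\sum_{m,t}\xi_{mt}^2/\sigma^2\to_P1.\tag{3.1}$$
*Then $\sqrt N\alpha'(\widehat\beta-\beta_0)/\sigma\Rightarrow N(0,1)$ in each of the following cases:*

- *(i) $d$ is bounded.*
- *(ii) Assumption 3.5(2) holds conditionally on $(V_{it},\Delta_{it})$, and $\rho_N+\varepsilon_N\to0$. The latter is automatic if $\|\beta_0\|\asymp1$ and $d^2\log N=o(N)$.*

**Remark 3.1 (Comparison with the Printed Statement).** Part (a) gives the printed conclusions, on the printed range of $d$.

Part (b) is uniform in $\alpha$ and adds $\varepsilon_N$. An addition is unavoidable: in Example 2 we have $\rho_N=0$, while the remainder is at least of order $d/\sqrt N$ when $d\gg\sqrt N$. So the first term of $\varepsilon_N$ is sharp up to the logarithm. Under the conditional variance bound used by CGST, $\|\Delta U\|_{P,2}\lesssim\mu$. The other two terms of $\varepsilon_N$ are then $O(\rho_N)$ whenever $\|\beta_0\|\gtrsim1$. For bounded $d$, all three terms already appear in the proof of CGST.

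In part (c), case (i) covers the literal hypotheses of CGST, and case (ii) covers growing dimension. Example 2 rules out the printed range of $d$, and Example 3(ii) explains the conditional tail bound. CGST use (3.1) without proof; by Example 3(i) it cannot be dropped when $M$ is bounded. The lower bound on $\sigma^2$ is implicit in their argument, and we read their normalizer $\|\alpha'\Omega\|^{1/2}$ as $(\alpha'\Omega\alpha)^{1/2}$.

## 4 Sufficient Conditions for the First Stage

### 4.1 Independent Training Data

Suppose that each fit is independent of the data in its fold. Suppose also that it lies in realization sets as in CGST: uniformly bounded classes that contain the truth and have root mean square radii $\mathbf m_N$ (in each coordinate) and $\mathbf l_N$.

Conditioning on the fit gives Assumption 3.1. A cell contains only one item from each group, so its earlier observations lie in $\Phi_{it}$ or in other groups. Hence (2.2) gives Assumption 3.2.

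If the fit lies in these sets only with probability tending to one, replace it by the truth on the exceptional event. This changes $\widehat\beta$ with vanishing probability.

### 4.2 Nearly Independent Training Data

It is enough that the joint law of each fold and its fit be within $o(1)$ of the product law in total variation. Indeed, Step 1 below and Lemma C.1 bound the probabilities of events that involve one cell and its fit. Such bounds pass from the product law to the true law at a cost of $o(1)$. The remaining steps are algebraic or do not involve the fits.

Thus Theorem 3.1 still holds, with moments involving $\Delta$ and $L$ computed under the product laws. This covers the neighbors-left-out scheme of Semenova et al. (2023) whenever the $\beta$-mixing coefficient between a fold and its training blocks tends to zero.

## A Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The relations $\lesssim$ and $\lesssim_P$ mean $O$ and $O_P$, with constants free of $N$ and $\tau$. A vector is $O_P(x)$ when its norm is.

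## B Proof of Theorem 3.1

**Step 1: Moments.** By Assumption 3.2, each of $X=\widehat VU,\ \Delta U,\ VR,\ V\Delta'$ is a martingale difference sequence within every cell. The terms of a cell are therefore orthogonal in $L^2$. Since there are only $KC$ cells, Chebyshev's inequality gives
$$\sqrt N\,\|\mathbb E_NX\|_F\lesssim_P\|X\|_{P,2}.\tag{B.1}$$
Because $\|V_{it}\|$ and $\|\widehat V_{it}\|$ are at most $2B\sqrt d$,
$$\|\widehat VU\|_{P,2}\lesssim\sqrt d,\qquad\|VR\|_{P,2}\lesssim\sqrt d\,r,\qquad\|V\Delta'\|_{P,2}\lesssim\sqrt d\,\mu.$$
By Cauchy–Schwarz, $\mathbb E\|\mathbb E_N\Delta R\|\lesssim\mu r$ and $\mathbb E\|\mathbb E_N\Delta\Delta'\|\lesssim\mu^2$. As $\widehat V=V+\Delta$, it follows that
$$\sqrt N\,\mathbb E_N\widehat VU=O_P(\sqrt d),\qquad \sqrt N\,\mathbb E_N\widehat VR=O_P(\rho_N).\tag{B.2}$$

**Step 2: The Gram matrix.** Write
$$\widehat Q=Q+\mathbb E_N\Delta\Delta'+H,\qquad H=(\mathbb E_NVV'-Q)+\mathbb E_N(V\Delta'+\Delta V').$$
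Assumption 3.3 and (B.1) give $\|H\|\lesssim_P\sqrt{d\log N/N}+\mu\sqrt{d/N}$. Since $2\mu\sqrt{d/N}\le\mu^2+d/N$,
$$\|\widehat Q-Q\|\lesssim_P\sqrt{d\log N/N}+\mu^2.\tag{B.3}$$
Moreover $\widehat Q\succeq Q+H$. So if $\mu^2=o(N/d)$, then $\widehat Q$ is invertible with probability tending to one, and
$$\|\widehat Q^{-1}\|\lesssim_P1.\tag{B.4}$$
The proof of CGST needs the stronger condition $\mu\to0$, which Assumption 3.6 supplies when $\|\beta_0\|\gtrsim N^{-1/2}$. Lemma C.1 gives (B.4) with no condition on $\mu$.

**Step 3: Parts (a) and (b).** By (2.3),
$$\sqrt N(\widehat\beta-\beta_0)=\widehat Q^{-1}\sqrt N\,\mathbb E_N\widehat VU+\widehat Q^{-1}\sqrt N\,\mathbb E_N\widehat VR.$$
Call the first term $w$. By (B.2) and (B.4), $w=O_P(\sqrt d)$ and the second term is $O_P(\rho_N)$. Since $\mathbf l_N$ is bounded, this is the first claim of (a).

Now let the bias be small. Assumption 3.6 gives
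$$(\mu\|\beta_0\|)^2=\sqrt N\mu^2\|\beta_0\|\cdot\|\beta_0\|/\sqrt N\to0,$$
so $r\to0$. Hence
$$\rho_N=\sqrt d\,\big(r+\sqrt N\mathbf m_N\mathbf l_N\big)+\sqrt N\mu^2\|\beta_0\|=o(\sqrt d),\tag{B.5}$$
which proves the second claim.

For (b), the definition of $w$, together with (B.1) and (B.3), gives
$$Qw-\sqrt N\,\mathbb E_NVU=\sqrt N\,\mathbb E_N\Delta U+(Q-\widehat Q)w=O_P(\varepsilon_N).$$
Multiplying by $Q^{-1}$ proves (b).

**Step 4: Part (c).** We first check that the remainder in (b) vanishes. In case (i), this follows from (B.5), from $\mu\to0$, and from $\|\Delta U\|_{P,2}^2\lesssim\tau\mu^2+\eta(\tau)$ for every $\tau$. In case (ii) it is assumed. Under the sufficient condition stated there, $\mu$ and $r$ are $o(N^{-1/4})$, $\sqrt d=o(N^{1/4})$ and $\|\Delta U\|_{P,2}\lesssim\mu$, so indeed $\rho_N+\varepsilon_N\to0$.

It remains to treat $\sum_{m,t}\xi_{mt}/(\sigma\sqrt N)$. Like CGST, we use the martingale central limit theorem of McLeish (1974, Theorem 2.3), in the following form.

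> If a martingale difference array satisfies $\mathbb E\max_jX_j^2\to0$ and $\sum_jX_j^2\to_P1$, then $\sum_jX_j\Rightarrow N(0,1)$.

Ordered by time and then group, the $\xi_{mt}$ are martingale differences, by (2.2) and the independence of groups. Put $a=Q^{-1}\alpha$. In both cases,
$$\mathbb E\,\mathbb E_N(a'V)^2U^2\mathbf 1\{U^2>\tau\}\lesssim\eta(\tau).\tag{B.6}$$
In case (i) this holds because $a'V_{it}$ is bounded. In case (ii), condition on $V_{it}$ and use $a'Qa\le1/C_{\min}$.

Since $(a'V_{it})^2\lesssim d$, splitting at $U_{it}^2=\tau$ gives
$$N^{-1}\mathbb E\max_{m,t}\xi_{mt}^2\lesssim\tau d/N+\eta(\tau).$$
Letting $N\to\infty$ and then $\tau\to\infty$ gives McLeish's first condition. The second is (3.1), which Lemma C.2 supplies when $d=o(M)$. ∎

## C Supplementary Lemmas

These lemmas settle two points that the original proof leaves open.

**Lemma C.1 (Invertibility Without First-Stage Accuracy).** *Under Assumptions 3.1–3.6, $2\widehat Q\succeq\mathbb E_NVV'-o_P(1)I$. In particular, (B.4) holds.*

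*Proof.* Let $b=4B^2d$ and $X_{it}=(V_{it}V_{it}'-2\widehat V_{it}\widehat V_{it}')/(10b)$, so that $\|X_{it}\|\le1$. We use $e^x\le1+x+x^2$ on $[-1,1]$, the bound $(A_1-A_2)^2\preceq2A_1^2+2A_2^2$ for symmetric matrices, and $(vv')^2\preceq b\,vv'$ for $\|v\|^2\le b$. These give
$$e^{X_{it}}\preceq I+X_{it}+X_{it}^2\preceq I+\frac{3}{25b}\big(V_{it}V_{it}'-\widehat V_{it}\widehat V_{it}'\big).$$
Given $\mathcal F_{it}$, the matrix in parentheses has mean $-\Delta_{it}\Delta_{it}'$. Hence $\mathbb E[e^{X_{it}}\mid\mathcal F_{it}]\preceq I$.

For symmetric $S$ and $X$, we have $\operatorname{tr}e^{S+X}\le\operatorname{tr}(e^Se^X)$ (Golden, 1965; Thompson, 1965). Applying this term by term, the sum $S$ of the $X_{it}$ over a cell satisfies $\mathbb E\operatorname{tr}e^S\le d$. By Markov's inequality, $S\preceq\log(dN)I$ with probability at least $1-1/N$. Adding over cells, with probability tending to one,
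$$\mathbb E_NVV'-2\widehat Q\preceq\frac{10KCb\log(dN)}{N}\,I=o(1)I.\qquad∎$$

**Lemma C.2 (LLN for Squared Scores).** *If (B.6) holds and $d=o(M)$, then $N^{-1}\sum_{m,t}\xi_{mt}^2-\sigma^2\to_P0$.*

*Proof.* Let $\xi_{mt}^\tau$ be $\xi_{mt}$ with each $U_{it}$ replaced by $U_{it}\mathbf 1\{U_{it}^2\le\tau\}$. The variables $A_m=T^{-1}\sum_t(\xi_{mt}^\tau)^2$ are independent, with $0\le A_m\lesssim\tau d$ and $M^{-1}\sum_m\mathbb EA_m\lesssim\tau$. Their average therefore has variance $O(\tau^2d/M)$, which tends to zero.

By (B.6), $N^{-1}\sum\mathbb E(\xi_{mt}-\xi_{mt}^\tau)^2\lesssim\eta(\tau)$. Taking $\tau=1$ shows that $\sigma^2=N^{-1}\sum\mathbb E\xi_{mt}^2$ is bounded. By Cauchy–Schwarz, truncation changes $N^{-1}\sum\xi_{mt}^2$ by $O(\sqrt{\eta(\tau)}+\eta(\tau))$ in $L^1$. Let $N\to\infty$ and then $\tau\to\infty$. ∎

## D Proofs for Section 2.1

*Example 1.* Since $D_{it}^2=1$, we have $\widehat\beta-\beta_0=\mathbb E_NDU+N^{-1/3}/2$. The first term is $O_P(N^{-1/2})$.

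*Example 2.* Here $N=2M$, the residuals are stationary with bounded entries, $Q=2I$ and $\Omega=I/2$. The products $w_{it}=\zeta_{it}U_{it}$ are independent signs. Put
$$A_i=\sum_tP_{it}U_{it}=w_{i1}\sqrt{2+w_{i0}}+w_{i2}\sqrt{2+w_{i1}},\qquad W_i=\sum_tP_{it}^2=4+w_{i0}+w_{i1}.$$
For a row $x$, let $\sum_x$ denote summation over the $n_x$ items with $X_i=x$.

The eigenvalues of $\mathbb E_NVV'$ are $(d/N)\sum_xW_i$. The variables $W_i\mathbf 1\{X_i=x\}$ are independent over $i$, bounded by 6, and have mean $4/d$ and variance at most $36/d$. Bernstein's inequality and a union bound over $x$ give Assumption 3.3. The same argument shows that all $n_x$ lie in $[M/(2d),2M/d]$ with probability tending to one. Condition on such a draw of the $X_i$.

The regression separates across rows:
$$\theta_x:=x'(\widehat\beta-\beta_0)=\frac{\sum_xA_i}{\sum_xW_i},\qquad \widehat\beta_1-\beta_{0,1}=\frac1d\sum_{\text{rows }x}\theta_x.$$
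The $\theta_x$ are independent. Since $\mathbb EA_i=0$, $\mathbb EA_i^2=4$ and $W_i\ge2$, we have $\mathbb E\theta_x^2\le1/n_x$.

The terms in $w_{i2}$ contribute nothing to $\mathbb E\theta_x$. For the term in $w_{i1}$, write the denominator as $J+w_{i1}$, where $J\pm1\in[2n_x,6n_x]$. Averaging over $w_{i1}$ gives
$$\mathbb E\theta_x=-n_x\,\mathbb E\frac{\sqrt{2+w_{i0}}}{J^2-1}\le-\frac1{36n_x}.$$
Thus $\widehat\beta_1-\beta_{0,1}$ has conditional mean at most $-d/(36N)$ and conditional variance at most $4/N$. This proves (2.1).

*Example 3.* Part (i) is the central limit theorem conditional on the common multiplier.

In part (ii), $\mathbb E[U_{it}^2\mathbf 1\{U_{it}^2>\tau\}]\le d^{-1}\mathbf 1\{N/d>\tau\}$ for $\tau\ge1$. This tends to zero uniformly in $N$ as $\tau\to\infty$, because $d\to\infty$. A given item has $X_i=x$ and a nonzero shock with probability $(1+o(1))/M$. No item does so with probability tending to $e^{-1}$, and then $\theta_x=0$. ∎
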